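# Compressing Weighted Matching Problems for Postoptimality Analysis on a Fixed Set of Vertices

Claude

*Autonomous unpublished manuscript*

We consider a minimum-cost matching problem on a graph $G=(V,E)$ that must be solved many times, with the data changing only within a set of $k$ vertices known in advance. We show that optimal matchings for all of these problems can be chosen from one linear space of dimension at most $k^2$, whatever the graph and the costs. For integer costs between $0$ and $C$, we give a randomized algorithm, polynomial in $|V|$ and $C$, that with high probability replaces the graph by an equivalent 0–1 program of size polynomial in $k$ and $\log(|V|C)$. For polynomially bounded costs, this compresses weighted matching in general graphs, with any side constraints within the $k$ vertices, to those constraints and a system of size polynomial in $k$. For bipartite graphs we show that a semidefinite relaxation of the program is exact. Each reoptimization then takes time polynomial in $k$, $\log(|V|C)$, and the length of the new data. We do not obtain this time bound for nonbipartite graphs.

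## I. INTRODUCTION

Let $G=(V,E)$ be a simple undirected graph with $n$ vertices, $m\ge1$ edges, and a cost $c_e$ for each edge $e$. Let $U\subseteq V$ be a set of $k\ge2$ *terminals*. We write $\delta(i)$ for the set of edges incident with $i$, and $\gamma(U)$ for the set of edges with both ends in $U$. Matchings are identified with their incidence vectors.

A matching is *admissible* if it covers every vertex outside $U$, and we assume that one exists. The *pattern* of $x\in\mathbb R^E$ is the list of the numbers $x_e$ for $e\in\gamma(U)$ and $x(\delta(i))$ for $i\in U$. We write it as $Tx$, where $T$ is a 0–1 matrix with rows $T_1,\dots,T_r$ and $r\le k(k+1)/2$. For a vector $\pi$ of $r$ prices we consider the following program.

MCM($\pi$):

$$\min\; cx+\pi Tx$$

such that

$$x(\delta(i))=1,\quad\text{for } i\in V\setminus U, \tag{1}$$

$$x(\delta(i))\le 1,\quad\text{for } i\in U, \tag{2}$$

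$$x_e\in\{0,1\},\quad\text{for } e\in E. \tag{3}$$

Through $\pi$ we can give any costs to the edges of $\gamma(U)$ and charge for unmatched terminals. With large prices we can force or forbid these edges and terminals. In particular, minimum-cost perfect matching with variable costs on $q$ given edges is a special case with $k\le 2q$.

Ball and Derigs [1, Section VII] were led to postoptimality analysis by a crew scheduling problem with a few side constraints. Lagrangian relaxation turned it into a long series of matching problems that differ in a few edge costs. They showed that $2k$ shortest augmenting path computations suffice for each new problem, and Gabow [9] reduced the time for one computation to $O(m+n\log n)$. Their procedure does not need to know $U$ in advance, and it also permits changes on the edges leaving $U$. However, it may search the whole graph for every new problem. We ask whether, when $U$ is known, the unchanging part of the graph can be processed once and then discarded.

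Three approaches to this question are available.

- One can tabulate the optimal cost for each of the $2^k$ sets of covered terminals.
- One can eliminate the nonterminals from the Tutte matrix [20], in the manner of [2, 17, 21]; see also [5]. For unweighted problems, this and related algebraic methods give descriptions of size polynomial in $k$ [13, 21, 22]. With integer costs up to $C$, the remaining entries involve polynomials whose degree can be of order $nC$.
- One can look for a small equivalent graph. Eppstein and Vazirani [7] construct such weighted mimicking networks for three terminals and ask whether they exist for more.

To our knowledge, no method with reoptimization time polynomial in $k$ and $\log n$ was known, even for bipartite graphs with costs 0 and 1. Our replacement for $G$ is a mathematical program rather than a graph, so it does not settle the question in [7].

Call a linear space $L\subseteq\mathbb R^E$ *sufficient* if, for every admissible matching $x$, it contains an admissible matching $x'$ with $Tx'=Tx$ and $cx'\le cx$. In Section II we prove that every graph with real costs has a sufficient space of dimension at most $k^2$. For integer costs between $0$ and $C$, Section III constructs one of dimension at most $k^3$. The construction fails with probability at most $n^{-k}$ and takes time polynomial in $n$, $\log C$, and $\min\{C,2^k\}$.

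Section IV turns this space into a 0–1 program of size polynomial in $k$ and $\log(nC)$. Up to this point $G$ is arbitrary. Section V shows that for bipartite $G$ the program can be solved, for every integer $\pi$, in time polynomial in $k$, $\log(nC)$, and the length of $\pi$. Section VI treats side constraints and network flows and describes what remains open. The polynomials have high degree, and we make no claim of practical efficiency.

## II. THE SPACE OF OPTIMAL MATCHINGS

Call a set $S\subseteq U$ *regular* if $G-S$ has exactly one minimum-cost perfect matching, and denote that matching by $x^S$. There may be exponentially many regular sets, and their matchings may differ throughout the graph. In this section we show that few of these matchings are linearly independent.

We encode costs as exponents in the Tutte matrix, as in [15]. Passing to a limit of algebraic objects is a familiar way to bound dimensions in tropical geometry [4, 19]. Here we apply it to the optimal solutions themselves.

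Assume for now that the costs are integers. Let $K=\mathbb Q(t)$, and let $\mathcal O\subset K$ consist of the rational functions with no pole at $t=0$. For a $K$-linear space $W\subseteq K^E$ define

$$W(0)=\{w(0): w\in W\cap\mathcal O^E\}.$$

This is a subspace of $\mathbb Q^E$, and

$$\dim_{\mathbb Q}W(0)\le\dim_K W. \tag{4}$$

Indeed, if $w_1(0),\dots,w_h(0)$ are independent, then some $h\times h$ minor of $(w_1,\dots,w_h)$ is nonzero at $t=0$, and hence is nonzero in $K$.

Number the vertices $1,\dots,n$. Let $A$ be the skew-symmetric matrix with $A_{ij}=t^{c_{ij}}=-A_{ji}$ for $(i,j)\in E$, $i<j$, and zeros elsewhere. Let $\mathcal P$ be the $K$-linear space of pairs $(P,\eta)$, where $P$ is a skew-symmetric $n\times n$ matrix and $\eta\in K$, such that

$$(AP)_{ij}=\eta I_{ij},\quad\text{for } i\in V\setminus U,\ j\in V. \tag{5}$$

Here $I$ is the identity matrix. Let $\mathcal P_0$ be the subspace on which $\eta=0$. Define the linear map $\phi:\mathcal P\to K^E$ by

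$$\phi(P,\eta)_{ij}=A_{ij}P_{ji}.$$

The right side does not depend on the order of $i$ and $j$.

**Lemma 1.** For every regular set $S$ there is a pair $(P^S,1)\in\mathcal P$ whose image under $\phi$ lies in $\mathcal O^E$ and has the value $x^S$ at $t=0$.

*Proof.* Let $A^S$ be the principal submatrix of $A$ on $V\setminus S$. Its Pfaffian is

$$\operatorname{Pf}A^S=\sum_M \sigma_M t^{c(M)},$$

where $M$ ranges over the perfect matchings of $G-S$ and $\sigma_M=\pm1$. The lowest exponent occurs exactly once, so the Pfaffian is nonzero and $A^S$ is nonsingular. Let $P^S$ be its inverse, extended by zero rows and columns on $S$. Then $P^S$ is skew-symmetric. Equation (5) holds with $\eta=1$ for $j\notin S$ by the definition of the inverse. For $j\in S$ both sides are zero.

Regard the entries above the diagonal of $A^S$ as indeterminates and differentiate $\det A^S=(\operatorname{Pf}A^S)^2$. This gives

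$$\frac{\partial\operatorname{Pf}A^S}{\partial A_{ij}}=P^S_{ji}\operatorname{Pf}A^S.$$

The Pfaffian has degree at most one in each indeterminate, and so

$$A_{ij}P^S_{ji}=\frac{\sum_{M\ni(i,j)}\sigma_Mt^{c(M)}}{\sum_M\sigma_Mt^{c(M)}}.$$

This equation also holds for an edge that meets $S$, both sides being zero. Divide the numerator and denominator by the lowest term of the denominator. The quotient has no pole at $0$. Its value there is 1 if the optimal matching contains $(i,j)$, and 0 otherwise. ∎

**Lemma 2.** If a regular set exists, then $\dim\mathcal P_0\le\binom k2$ and $\dim\mathcal P\le\binom k2+1$.

*Proof.* Since some $A^S$ is nonsingular, the $n-k$ rows of $A$ indexed by $V\setminus U$ are independent. Hence

$$H=\{z\in K^V:(Az)_i=0\text{ for } i\in V\setminus U\}$$

has dimension $k$. Let the columns of the $n\times k$ matrix $Z$ be a basis of $H$, and let $Y$ be a left inverse of $Z$.

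If $(P,0)\in\mathcal P$, then every column of $P$ lies in $H$, so $P=ZYP$. Transposing and using skew-symmetry gives $P=PY^\top Z^\top$. Therefore

$$P=Z\,(YPY^\top)\,Z^\top .$$

Thus $P\mapsto YPY^\top$ maps $\mathcal P_0$ injectively into the skew-symmetric $k\times k$ matrices. Finally, $\mathcal P_0$ has codimension at most one in $\mathcal P$. ∎

**Theorem 1.** For any graph and any real costs, the matchings $x^S$ of the regular sets $S\subseteq U$ lie in an affine space of dimension at most $\binom k2$.

*Proof.* Each regular set remains regular, with the same matching, under a sufficiently small change of costs. We may therefore assume that the costs are rational and then, by scaling, that they are integers.

For regular sets $S$ and $S'$ the pair $(P^S-P^{S'},0)$ lies in $\mathcal P_0$. By Lemma 1, $x^S-x^{S'}\in W(0)$, where $W=\phi(\mathcal P_0)$. Now apply (4) and Lemma 2. ∎

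The bound is attained by the complete graph with $U=V$. The set $S=V$ gives the zero vector, and the sets $V\setminus\{i,j\}$ give all the unit vectors.

When $S$ and $S\setminus\{i,j\}$ are both regular, their matchings differ by the shortest augmenting path from $i$ to $j$ in $G-(S\setminus\{i,j\})$. These are paths of the kind computed in [1, Section VI]. By Theorem 1, at most $\binom k2$ of them are linearly independent as signed vectors.

Let $G^0=(V,E\setminus\gamma(U))$. We extend vectors on its edges by zeros on $\gamma(U)$. Call $S\subseteq U$ *feasible* if $G^0-S$ has a perfect matching.

**Lemma 3.** A linear space is sufficient if it contains the unit vectors of the edges in $\gamma(U)$ and, for every feasible $S$, a minimum-cost perfect matching of $G^0-S$.

*Proof.* The edges of an admissible matching that lie outside $\gamma(U)$ form a perfect matching of $G^0-S$ for some $S\subseteq U$. Replace them by the minimum-cost one in the space. The result is admissible, has the same pattern, costs no more, and lies in the space. ∎

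**Corollary 1.** For any graph and any real costs there is a sufficient space of dimension at most $k(k-1)+1$.

*Proof.* Perturb the costs so that all matchings have distinct costs and no strict inequality between the costs of two matchings is reversed. Every feasible set is now regular in $G^0$. By Theorem 1 the corresponding matchings span at most $\binom k2+1$ dimensions. Add the at most $\binom k2$ unit vectors of $\gamma(U)$ and apply Lemma 3. ∎

## III. CONSTRUCTING A SUFFICIENT SPACE

From now on, unless stated otherwise, the costs are integers with $0\le c_e\le C$, where $C\ge2$. The terms "regular" and $x^S$ now refer to $G^0$.

The space $\mathcal P$ is defined without reference to any set $S$. This lets us find a small space containing all the $x^S$ without listing them. The following procedure does so for nonnegative integer costs $c'$.

**LIMIT($c'$)**

1. Form (5) for $G^0$ and $c'$, and compute a basis of $\mathcal P$ with entries in $\mathbb Z[t]$.
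2. If $\dim\mathcal P>\binom k2+1$, return $\{0\}$.
3. From the images of this basis select a basis $w_1,\dots,w_h$ of $W=\phi(\mathcal P)$. Let $\Delta$ be the largest degree of an entry.
4. Return the space of constant terms of those vectors
$$\sum_{i=1}^h\sum_{j=0}^{h\Delta}\lambda_{ij}t^{-j}w_i,\qquad \lambda_{ij}\in\mathbb Q,$$
in which all negative powers of $t$ cancel.

**Lemma 4.** LIMIT($c'$) returns a space of dimension at most $\binom k2+1$ that contains $x^S$ for every set $S$ regular for $c'$. It takes time polynomial in $n$ and $\max_e c'_e$.

*Proof.* If the procedure stops at step 2, then by Lemma 2 no set is regular. Otherwise, by Lemma 1 and (4), it suffices to show that step 4 returns $W(0)$. Every vector it returns clearly lies in $W(0)$.

Conversely, let $w=\sum\lambda_iw_i\in\mathcal O^E$ with $\lambda_i\in K$. A nonzero $h\times h$ minor of $(w_1,\dots,w_h)$ is a polynomial of degree at most $h\Delta$. By Cramer's rule each $\lambda_i$ has a pole of order at most $h\Delta$ at $0$. Deleting the positive powers from the Laurent expansions of the $\lambda_i$ changes $w$ by a vector in $t\mathcal O^E$. Hence step 4 returns $w(0)$.

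System (5) has $O(n^2)$ equations and unknowns, and its nonzero coefficients are signed powers of $t$. Its minors have degree $O(n^2\max c'_e)$ and integer coefficients of polynomial length. Ranks and minors can be computed by evaluating at sufficiently many integers and interpolating. Cramer's rule then supplies the basis in step 1, and step 3 is done in the same way. Step 4 is Gaussian elimination on a rational system of polynomial size. ∎

Two difficulties remain. A feasible set need not be regular, and the basis returned by LIMIT may contain very long numbers. We handle the first by the isolating lemma and the second by lattice basis reduction. The facts we use are as follows.

(a) Let a nonempty family of subsets of an $m$-element set be given. If the elements receive independent uniform weights from $\{1,\dots,R\}$, then the member of minimum weight is unique with probability at least $1-m/R$ [15].

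(b) Given a rational subspace $L'$, a basis of the lattice $L'\cap\mathbb Z^E$ can be found in polynomial time [18, Chapter 5]. In polynomial time it can be converted to a *reduced* basis $b_1,b_2,\dots$, whose Gram–Schmidt vectors $b_j^*$ satisfy $\|b_i\|^2\le2^{j-1}\|b_j^*\|^2$ for $i\le j$ [14].

**SPACE($G,c,U$)**

1. Find an admissible matching $x^0$. Let $R$ be the least power of two with $R\ge2mn$, and set $N=nR$.
2. For $j=1,\dots,k$, choose $\rho^j\in\{1,\dots,R\}^E$ uniformly and independently, and set $c^j=Nc+\rho^j$.
3. If $2^k\le\max\{m,C\}$:
   - compute $x^S$ for every $j$ and every $S$ that is regular for $c^j$;
   - add $x^0$ and the unit vectors of $\gamma(U)$;
   - return a maximal independent subset of these vectors.
4. Otherwise:
   - let $L'$ be spanned by $x^0$, the unit vectors of $\gamma(U)$, and the $k$ spaces LIMIT($c^j$);
   - compute a reduced basis $b_1,b_2,\dots$ of $L'\cap\mathbb Z^E$;
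   - return $b_1,\dots,b_d$, where $d$ is the last index with $\|b_d^*\|^2\le m$ (or $d=0$ if there is none).

We call a run *successful* if every feasible set is regular for at least one $c^j$.

**Theorem 2.** SPACE takes time polynomial in $n$, $\log C$, and $\min\{C,2^k\}$. It returns $d\le k^3$ independent integer vectors $b$, each satisfying

$$\sum_{e\in\delta(i)}b_e^2\le2^{d+k},\quad\text{for } i\in V. \tag{6}$$

Their span $L$ contains $x^0$, the unit vectors of $\gamma(U)$, and the matching $x^S$ for each $c^j$ and each $S$ regular for $c^j$. The run is successful with probability at least $1-n^{-k}$, and in that case $L$ is sufficient.

*Proof.* Regularity of a set is tested by finding an optimal matching and then solving the problem again with each of its edges deleted. Step 3 is used only when $2^k\le m$ or $2^k=\min\{C,2^k\}$, and step 4 only when $C<2^k$. With Lemma 4 this gives the time bound. By Theorem 1 or Lemma 4,

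$$d\le(k+1)\left(\binom k2+1\right)\le k^3.$$

In step 3 every returned vector is a matching, so (6) and the stated inclusions are immediate.

In step 4, let $x$ be a nonzero 0–1 vector in $L'$. Write it as an integer combination of the reduced basis, and let $h$ be the last index with a nonzero coefficient. Then $\|b_h^*\|^2\le\|x\|^2\le m$, so $h\le d$. Thus $L$ contains every 0–1 vector of $L'$, which gives the inclusions. For $i\le d$ we have $\|b_i\|^2\le2^{d-1}m<2^{d+k}$, which gives (6).

Every matching $x$ has $0\le\rho^jx<N$. Hence the optimal matchings for $c^j$ are those that minimize $\rho^j$ among the optimal matchings for $c$. By (a), a given feasible set fails to be regular for $c^j$ with probability at most $1/(2n)$. The probability that some feasible set fails for all $j$ is at most $2^k(2n)^{-k}=n^{-k}$. After a successful run Lemma 3 applies. ∎

## IV. THE REDUCED PROGRAM

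Restricting MCM($\pi$) to $L$ leaves only $d$ variables, but it still leaves a constraint for every vertex and edge. We write these constraints as quadratic equations and keep only a basis of them. Jansen and Pieterse [12] use the same device to sparsify constraint satisfaction problems.

If $d=0$, then $L$ contains only the empty matching $x^0$ and there is nothing to solve. We therefore assume $d\ge1$. Let $B$ be the $m\times d$ matrix whose columns are the vectors returned by SPACE. Choose a set $F$ of $d$ edges whose rows form a nonsingular matrix $B_F$, and let $\ell_e^\top$ be row $e$ of $BB_F^{-1}$. The vectors of $L$ are exactly those of the form

$$x_e=\ell_e^\top z,\quad\text{for } e\in E, \tag{7}$$

with $z\in\mathbb R^F$. For $f\in F$ the vector $\ell_f$ is a unit vector, so $z_f=x_f$.

For $w\in\mathbb R^E$ define the $d\times d$ matrix

$$Q(w)=\sum_{e\in E}w_e\,\ell_e\ell_e^\top ,$$

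and for $i\in V$ let $Q_i=\sum_{e\in\delta(i)}\ell_e\ell_e^\top$. By Gaussian elimination we find:

- a set $E'\supseteq F$ such that the polynomials $(\ell_e^\top z)^2-\ell_e^\top z$ for $e\in E'$ form a basis of the span of these polynomials for all $e\in E$;
- a set $V'\subseteq V\setminus U$ such that the pairs $(Q_i,1)$ for $i\in V'$ form a basis of the span of these pairs for all $i\in V\setminus U$;
- the least integer $\Gamma\ge1$ such that, for every $i\in V\setminus U$, the absolute values of the coefficients of $(Q_i,1)$ in this basis sum to at most $\Gamma$.

Both $E'$ and $V'$ have $O(d^2)$ members. The reduced program is the following.

RP($\pi$):

$$\min\; z^\top Q(c+\pi T)\,z$$

such that

$$z^\top Q_iz=1,\quad\text{for } i\in V', \tag{8}$$

$$z^\top Q_iz\le1,\quad\text{for } i\in U, \tag{9}$$

$$(\ell_e^\top z)^2=\ell_e^\top z,\quad\text{for } e\in E'. \tag{10}$$

Since $F\subseteq E'$, every solution is a 0–1 vector. The *summary* of $(G,c,U)$ consists of constraints (8)–(10), the matrices $Q(c)$, $Q(T_h)$, and $Q(\rho^j)$, the vector $z^0=(x^0_f)_{f\in F}$, and the numbers $n$, $C$, $N$, and $\Gamma$. Since $Q$ is linear, RP($\pi$) can be formed from the summary and $\pi$ alone.

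**Theorem 3.** Let $G$ be any graph.

(i) Equation (7) is a bijection between the solutions of (8)–(10) and the admissible matchings in $L$. Under it, $z^\top Q(w)z=wx$ for all $w$. After a successful run, therefore, for every $\pi$ each optimal solution of RP($\pi$) gives an optimal solution of MCM($\pi$).

(ii) Constraints (8)–(10), the matrices $Q(T_h)$, and $\Gamma$ have encoding length polynomial in $k$. The whole summary has encoding length polynomial in $k$ and $\log(nC)$. It is computed within the time bound of Theorem 2.

*Proof.* (i) If (10) holds on $E'$, then by the choice of $E'$ it holds on all of $E$. This says that $x$ is a 0–1 vector. For such a vector,

$$z^\top Q(w)z=\sum_e w_ex_e^2=wx.$$

In particular $z^\top Q_iz=x(\delta(i))$. By the choice of $V'$, (8) holds on $V'$ if and only if it holds on all of $V\setminus U$. Hence (8)–(10) are equivalent to (1)–(3) on $L$.

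(ii) We have

$$Q(w)=(B_F^{-1})^\top\big(B^\top\operatorname{diag}(w)B\big)B_F^{-1}.$$

Suppose that $w$ is the incidence vector of a single edge or of a set $\delta(i)$. By (6) and the Cauchy–Schwarz inequality, the entries of the middle factor are then integers of absolute value at most $2^{d+k}$. For a general integer vector $w$ they are at most $m2^{d+k}\max|w_e|$ in absolute value. The entries of $B$ are also bounded by (6), and $d\le k^3$.

The bounds for the $\ell_e$ and for all the matrices now follow from Cramer's rule. The coefficients that define $\Gamma$ solve linear systems with $O(d^2)$ equations and unknowns and with data of length polynomial in $k$. Cramer's rule bounds them as well. All the computations are Gaussian eliminations of polynomial size. ∎

The vector $z$ gives direct access to the matching. For each vertex $i$ we may store, outside the summary, the vector

$$\mu_i=\sum_{j:(i,j)\in E}j\,\ell_{ij}.$$

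Then $\mu_i^\top z$ is the number of the mate of $i$, or 0 if $i$ is unmatched. Any mate is therefore found with at most $k^3$ additions.

## V. REOPTIMIZATION IN BIPARTITE GRAPHS

Theorem 3 does not say that RP($\pi$) is easy to solve. In this section we show that it is when $G$ is bipartite and the run was successful.

For bipartite $G$, total unimodularity implies that the convex hull $\mathcal M$ of the admissible matchings is described by (1), (2), and $x\ge0$ [18, Chapter 19]. On $L$, the equations can be reduced to a basis, but the $m$ inequalities $x_e\ge0$ cannot be reduced in that way. However, a 0–1 variable equals its own square, and one semidefinite constraint makes all the squares nonnegative at once. This idea underlies the exactness of the first theta body for two-level sets [10].

For a symmetric $d\times d$ matrix $X$ define $x(X)\in\mathbb R^E$ by

$$x(X)_e=\ell_e^\top X\ell_e .$$

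With the entrywise inner product of matrices, $\langle Q(w),X\rangle=w\,x(X)$. Consider the following program.

SDP($\pi$):

$$\min\;\langle Q(c+\pi T),X\rangle$$

such that

$$\langle Q_i,X\rangle=1\ \text{ for } i\in V',\qquad \langle Q_i,X\rangle\le1\ \text{ for } i\in U,\qquad X\succeq0. \tag{11}$$

Its definition uses only a basis of $L$, so it also makes sense for real costs.

**Theorem 4.** Let $G$ be bipartite with real costs, and let $L$ be sufficient. If $X$ satisfies (11), then $x(X)\in\mathcal M$. Conversely, for every $x\in\mathcal M$ some $X$ satisfying (11) has $Tx(X)=Tx$ and $c\,x(X)\le cx$. Hence SDP($\pi$) and MCM($\pi$) have the same optimal value for every real $\pi$. For a suitable $L$, the order of $X$ is at most $k(k-1)+1$.

*Proof.* If $X\succeq0$, then $x(X)\ge0$. By the choice of $V'$, the other constraints in (11) imply (1) and (2) for $x(X)$. Thus $x(X)\in\mathcal M$.

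Conversely, write $x$ as a convex combination of admissible matchings with coefficients $\lambda_s$. Replace each by a matching in $L$ with the same pattern and no greater cost. Let $z^s$ be the coordinates of the replacement under (7). Then $X=\sum\lambda_sz^s(z^s)^\top$ has the required properties by Theorem 3(i). The last assertion is Corollary 1. ∎

Semidefinite programs are solved only approximately, and we want an exact integer solution. The next lemma allows us to round.

**Lemma 5.** Let $G$ be bipartite, and let $w$ be an integer vector with $|w_e|+1\le\Omega$ for all $e$. Suppose that exactly one admissible matching $x^*$ minimizes $wx$. Let $x\ge0$ violate each constraint in (1) and (2) by at most $1/(8n^2\Omega)$, and let $wx\le wx^*+1/8$. Then $x_f\ge3/4$ whenever $x^*_f=1$, and $x_f\le1/4$ whenever $x^*_f=0$.

*Proof.* Fix an edge $f$. Put $\sigma=1$ if $x_f^*=1$ and $\sigma=-1$ otherwise. Let $w'$ be obtained by adding $\sigma$ to $w_f$. Every other admissible matching has $w$-cost at least $wx^*+1$, so $x^*$ also minimizes $w'$ over $\mathcal M$. The dual program is

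$$\max\sum_{i\in V}y_i\quad\text{such that}\quad y_i+y_j\le w'_{ij}\ \text{ for }(i,j)\in E,\qquad y_i\le0\ \text{ for } i\in U.$$

Its optimum is attained on a minimal face. That face contains a point obtained by solving a nonsingular square subsystem and setting the remaining variables to zero. By total unimodularity the inverse of the subsystem has entries $0,\pm1$. So there is an optimal $y$ with $|y_i|\le n\Omega$ for all $i$. Since $x\ge0$,

$$w'x\ \ge\ \sum_i y_i\,x(\delta(i))\ \ge\ \sum_i y_i-\frac{1}{8n^2\Omega}\sum_i|y_i|\ \ge\ w'x^*-\frac18 .$$

Together with $wx\le wx^*+1/8$ this gives $\sigma(x_f^*-x_f)\le1/4$. ∎

For $\varepsilon>0$ let $\mathcal X_\varepsilon$ be the set of matrices $X\succeq0$ such that

$$|\langle Q_i,X\rangle-1|\le\varepsilon\ \text{ for } i\in V',\qquad\langle Q_i,X\rangle\le1+\varepsilon\ \text{ for } i\in U,\qquad X_{ff}\le2\ \text{ for } f\in F.$$

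We use the following consequence of the ellipsoid method [11]; see also [6]. Balls and norms refer to the entrywise inner product.

(c) Let $\mathcal X$ be the set of positive semidefinite matrices satisfying given rational linear inequalities. Suppose we are given a rational matrix $X_0$ and rationals $s,s'>0$ such that $\mathcal X$ contains the ball of radius $s$ about $X_0$ and lies in the ball of radius $s'$ about $X_0$. Then, for a rational linear objective, a rational $X\in\mathcal X$ whose value is within $1/8$ of the minimum can be found in time polynomial in the encoding length of these data.

The procedure below reads only the summary and the integer vector $\pi$. The vectors $w^j$ are never formed. Only the matrices $Q(w^j)$ are needed, and they are linear combinations of stored matrices.

**REOPT($\pi$)**

1. Set $\Omega=N2^r(C+\|\pi\|_1+1)$ and $\varepsilon=1/(8\Gamma n^2\Omega)$. Start a list containing $z^0$.
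2. For $j=1,\dots,k$:
   - let $w^j=N\big(2^r(c+\pi T)+\sum_{h=1}^r2^{h-1}T_h\big)+\rho^j$;
   - find $X\in\mathcal X_\varepsilon$ with $\langle Q(w^j),X\rangle$ within $1/8$ of the minimum over $\mathcal X_\varepsilon$;
   - for $f\in F$, set $z_f=1$ if $X_{ff}>1/2$ and $z_f=0$ otherwise;
   - if $z$ satisfies (8)–(10), add it to the list.
3. Return a listed vector that minimizes $z^\top Q(c+\pi T)z$, together with this value.

**Theorem 5.** Let $G$ be bipartite. REOPT($\pi$) takes time polynomial in $k$, $\log(nC)$, and the encoding length of $\pi$. It always returns the coordinates and the objective value of an admissible matching. If the run of SPACE was successful, then for every integer vector $\pi$ this matching is optimal for MCM($\pi$).

*Proof.* We first verify the hypothesis of (c). Choose a rational $s$ with $0<s\le1/2$ and $2ds\|Q_i\|\le\varepsilon$ for all $i\in V'\cup U$. By Theorem 3(ii) it can be chosen with encoding length within the stated bound. Put $X_0=z^0(z^0)^\top+sI$.

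A symmetric matrix within distance $s$ of $X_0$ is positive semidefinite, has diagonal entries at most 2, and is within distance $2ds$ of $z^0(z^0)^\top$. Since $z^0$ satisfies (8) and (9), such a matrix lies in $\mathcal X_\varepsilon$. Every $X\in\mathcal X_\varepsilon$ has $\|X\|\le\operatorname{tr}X\le2d$, so we may take $s'=4d$. The time bound now follows from (c) and Theorem 3(ii). By Theorem 3(i), every listed vector represents an admissible matching.

Now suppose that the run was successful. For an admissible matching $x$, the number $\sum_h2^{h-1}T_hx$ is the binary code of its pattern and is less than $2^r$. Also $0\le\rho^jx<N$. Minimizing $w^j$ therefore means minimizing first the objective of MCM($\pi$), then the code, and then $\rho^j$.

The first two criteria select a single pattern, which does not depend on $j$. This pattern determines the matching edges in $\gamma(U)$. It also determines the feasible set $S$ of terminals not covered by the other matching edges. The minimizers of $w^j$ consist of the fixed edges in $\gamma(U)$ together with a $c^j$-optimal perfect matching of $G^0-S$.

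Choose $j$ such that $S$ is regular for $c^j$. Then $w^j$ has a unique minimizer $x^*$. It is optimal for MCM($\pi$), and it lies in $L$ by Theorem 2. Let $z^*$ be its coordinates.

Let $X$ be the matrix found for this $j$, and put $x=x(X)$. Since $z^*(z^*)^\top\in\mathcal X_\varepsilon$, we have $w^jx\le w^jx^*+1/8$. Moreover $x\ge0$, and by the definition of $\Gamma$ the vector $x$ violates each constraint in (1) and (2) by at most $\Gamma\varepsilon=1/(8n^2\Omega)$. Finally,

$$|w^j_e|\le N\big(2^r(C+\|\pi\|_1)+2^r-1\big)+R\le\Omega-1.$$

Lemma 5 applies. Since $x_f=X_{ff}$ for $f\in F$, the rounded vector is $z^*$, and it is placed on the list. ∎

Success is a single event that does not depend on $\pi$. The prices may therefore be chosen in response to earlier answers, as they are in Lagrangian relaxation.

## VI. SIDE CONSTRAINTS AND NETWORK FLOWS

We return to general graphs and to the constrained problem from which the series of matching problems arose. If the side constraints involve only the pattern, the constrained problem can itself be compressed.

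We use a theorem of Frank and Tardos [8]. Given $a\in\mathbb Q^q$ and a positive integer $M$, one can find in polynomial time a vector $\bar a\in\mathbb Z^q$ with $\|\bar a\|_\infty\le2^{4q^3}M^{q(q+2)}$ such that $ab$ and $\bar ab$ have the same sign for every integer vector $b$ with $\|b\|_1<M$.

**Theorem 6.** Let $G$ be any graph with integer costs between $0$ and $C$, and let $\beta$ be an integer with $0\le\beta\le nC$. Within the time bound of Theorem 2, a randomized algorithm produces a system of quadratic constraints on at most $k^3$ 0–1 variables, with a quadratic expression for each entry of the pattern. The output has encoding length polynomial in $k$ alone. Every pattern of a solution is the pattern of an admissible matching of cost at most $\beta$. With probability at least $1-n^{-k}$, all such patterns occur.

*Proof.* Take (8)–(10), the expressions $z^\top Q(T_h)z$, and the inequality $z^\top Q(c)z\le\beta$. The assertions about patterns follow from Theorems 2 and 3(i).

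By Theorem 3(ii), only the last inequality can be too long. It is a sign condition on a linear function of the $d^2$ products $z_fz_g$ and the constant 1, all of which have the value 0 or 1. Apply the theorem of Frank and Tardos with $q=d^2+1$ and $M=d^2+2$. ∎

As an example, consider *matching with conflicts*. We are given $p\ge1$ pairs of edges, and we ask for a perfect matching of cost at most $\beta$ that contains at most one edge of each pair.

**Corollary 2.** With nonnegative integer costs written in unary, matching with conflicts in general graphs has a randomized polynomial kernel. That is, in polynomial time an instance can be replaced by one of size polynomial in $p$. A negative answer is always preserved, and a positive answer is preserved with probability at least $1-n^{-2}$.

*Proof.* We may assume that $G$ has a perfect matching and that $0\le\beta\le nC$. Let $U$ consist of the at most $4p$ ends of the listed edges. Perfection and the conflicts are conditions on the pattern. Theorem 6 therefore gives an instance of size polynomial in $p$ of a problem in NP.

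This instance can be mapped back, because matching with conflicts is NP-hard even with zero costs. To see this, take a 3-SAT formula and form a disjoint union of a 4-cycle for each variable and a $K_4$ for each clause. The two perfect matchings of a cycle represent the truth values, and the three perfect matchings of a $K_4$ represent the literals of the clause. Put an edge of the matching of each literal in conflict with an edge of the matching that makes the literal false. ∎

For bipartite graphs, Theorem 4 shows that linear side constraints on the pattern may simply be appended to (11). The resulting program has the value of the linear relaxation of the constrained problem, which is the best Lagrangian bound. One small semidefinite program thus replaces the whole series of matching problems.

Theorem 5 also carries over to flows.

**Corollary 3.** Consider a loopless network with $n$ nodes, $m$ arcs, finite integer capacities, integer costs of absolute value at most $C$, and a feasible integer supply vector $b^0$. Let nonnegative integers $u_i$ with $\sum u_i=k$ be given. There is a randomized preprocessing algorithm, polynomial in the input length, $C$, and $k$, after which the following holds with probability at least $1-2^{-k}$. For every integer supply vector $b$ with $|b_i-b_i^0|\le u_i$ for all $i$, given by its changes, we can find the change in minimum cost, or detect infeasibility, in time polynomial in $k$ and $\log(nmC)$.

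*Proof.* Compute an optimal flow for $b^0$ and optimal integer potentials of absolute value at most $nC$. The residual network has nonnegative reduced costs of size $O(nC)$. The change in minimum cost is a linear function of $b-b^0$, given by the potentials, plus the least reduced cost of routing $b-b^0$ in the residual network. An optimal routing may be taken to be integral and acyclic, so it puts at most $k$ units on each arc. Replace a residual arc of capacity $a$ by $\min\{a,k\}$ parallel unit arcs.

Now form a bipartite graph.

- Each unit arc has a tail vertex and a head vertex, joined by an edge of cost zero. Using this edge means that the arc carries no flow.
- At node $i$ add $u_i$ further head vertices and $u_i$ further tail vertices. These $2k$ vertices are the terminals.
- Join every head vertex at a node to every tail vertex at that node. The cost is the reduced cost of the arc to which the tail vertex belongs, or zero if it is a terminal.

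An admissible matching defines an integral flow of the same cost. The supply of this flow at $i$ is the number of covered terminal heads at $i$ minus the number of covered terminal tails. Every integral routing of $b-b^0$ arises in this way, with any prescribed choice of $\max\{b_i-b_i^0,0\}$ terminal heads and $\max\{b_i^0-b_i,0\}$ terminal tails at $i$.

Give the prescribed terminals the price $-M$ and the other terminals the price $M$, where $M$ exceeds the total edge cost, and apply Theorem 5. The optimum covers exactly the prescribed terminals if and only if $b$ is feasible. In that case it gives the least reduced cost. ∎

We close with the two respects in which these results fall short. First, the preprocessing is polynomial only when $C$ or $2^k$ is polynomially bounded. Corollary 1 and Theorem 4 hold for all real costs, but we do not know how to find a small sufficient space in polynomial time for costs written in binary.

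Second, we have not proved Theorem 5 for nonbipartite graphs. There $x(X)$ may violate the blossom inequalities. A program with the properties in Theorem 4 for $G=K_k$ and $U=V$ would be a semidefinite description of the matching polytope. Symmetric descriptions of this kind have exponential size [3], and a recent preprint [16] gives an exponential bound without the symmetry assumption. These bounds do not exclude an algorithm that works on a summary one augmentation at a time, as the procedure of Ball and Derigs does on the full graph. Whether such an algorithm can run in time polynomial in $k$ and $\log(nC)$ remains open.
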